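\documentclass[11pt]{llncs}
\usepackage{fullpage}

\begin{document}

\title{A Counter Suffices to Hide\\ the Entropy of a Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

A long enough sample reveals the entropy of an ergodic source (see, e.g.,~\cite{CT06}), but how long it must be depends on the alphabet size $\sigma$ and on the source's memory. Batu, Dasgupta, Kumar and Rubinfeld~\cite{BDKR05} gave bounds for approximating the entropy of memoryless sources. For Markov chains, Kamath and Verd\'u~\cite{KV16} showed that guarantees require assumptions on mixing, and Han et al.~\cite{HJLWWY18} gave tight bounds for stationary reversible chains over a range of mixing times. Gagie~\cite{Gag09} proved that \((\sigma - k)^{k / 2 - \epsilon}\) characters from a $k$th-order source are too few even to tell entropy $0$ from entropy at least \(\log (\sigma - k)\). The simplest proof we have found in the literature is his later one~\cite[Theorem~4]{Gag10}. It computes the probability that two possibly overlapping $k$-tuples of a random string match, takes a union bound, averages to find a string without repeated $k$-tuples that misleads the given algorithm, and builds a deterministic source emitting that string.

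We show that for \(k \geq 2\) only the last of these steps is needed. Two explicit sources count aloud, and afterwards one emits zeros while the other emits random digits. Their samples are identical, so there is no probability to estimate, no dependence on the algorithm and no limit to take; the bound also rises to \(k (\sigma - 1)^{k - 1}\). The string we use is Champernowne's~\cite{Cha33} with separators added, and the observation that a window into it can be decoded by adding $1$ appears in work of \'Alvarez, Becher, Ferrari and Yuhjtman~\cite[Theorem~5]{ABFY16}. Our contribution is to let the high-entropy source emit this string too. For \(k = 1\) we have no simplification to offer: we keep Gagie's argument, which in that case is just the birthday problem.

Throughout, the alphabet is \(\{0, \ldots, \sigma - 1\}\) with \(\sigma \geq k + 2\). A $k$th-order Markov source consists of a distribution for the first $k$ characters and a fixed rule giving the distribution of each later character from its context, the $k$ characters before it. Its entropy is \(\lim_n H (X_1, \ldots, X_n) / n\), where $X_i$ is the $i$th character. As in Gagie's proofs, a source may start with a prescribed $k$-tuple.

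\begin{lemma}
For \(k \geq 2\), there are two $k$th-order Markov sources, with entropies $0$ and \(\log (\sigma - 1)\), that are both certain to begin with the same string of length \(k (\sigma - 1)^{k - 1}\).
\end{lemma}

\begin{proof}
Call \(0, \ldots, \sigma - 2\) digits and write $\#$ for the remaining character. Let $s$ list all the \((k - 1)\)-digit numerals in base \(\sigma - 1\) in increasing order, each preceded by $\#$. For example, if \(\sigma = 11\) and \(k = 3\) then
\[s = \#00\,\#01\,\#02 \cdots \#98\,\#99\,.\]
Every $k$-tuple in $s$ has the form \(u \# v\), where $v$ begins a numeral and $u$ is the last \(k - 1 - |v|\) digits of the previous one; either may be empty. Adding $1$ to $u$ and discarding any overflow gives the digits that complete $v$. (In the example, \(9 \# 4\) can only come from \(39 \# 40\).) Thus each $k$-tuple determines its own position in $s$.

Start both sources with the first $k$ characters of $s$. If the context occurs in $s$ and is followed there by a character, both emit that character. Otherwise, the first emits $0$ and the second emits a uniformly random digit. Both therefore emit all of $s$, which ends with \(k - 1\) digits, and then another digit. From then on the context contains no $\#$, so it does not occur in $s$. Hence the first source emits $s$ followed by zeros and the second emits $s$ followed by independent uniform digits, giving entropies $0$ and \(\log (\sigma - 1)\). \qed
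\end{proof}

\begin{theorem}
Fix \(k \geq 1\) and \(\epsilon > 0\). Suppose that, on every $k$th-order Markov source with entropy either $0$ or at least \(\log (\sigma - k)\), a possibly randomized algorithm has probability at least $p$ of saying correctly which is the case after reading at most \((\sigma - k)^{k / 2 - \epsilon}\) characters. Then \(p \leq 1 / 2 + o (1)\) as \(\sigma \rightarrow \infty\). If \(k \geq 2\) then \(p \leq 1 / 2\), even when \(k (\sigma - 1)^{k - 1}\) characters are allowed.
\end{theorem}

\begin{proof}
If \(k \geq 2\) then \((\sigma - k)^{k / 2 - \epsilon} \leq k (\sigma - 1)^{k - 1}\). Within the larger allowance the lemma's two sources look the same but require opposite answers, so \(2 p \leq 1\).

If \(k = 1\), we may assume \(\epsilon < 1 / 2\) and allow \(n = \lfloor \sigma^{1 / 2 - \epsilon} \rfloor\) characters. Any string of $n$ distinct characters, repeated forever, is a first-order source of entropy $0$, so on any such string the algorithm answers ``0'' with probability at least $p$. The uniform memoryless source has entropy \(\log \sigma\), and its first $n$ characters are distinct except with probability at most \(n^2 / \sigma \leq \sigma^{- 2 \epsilon}\). Considering the wrong answers on that source gives \(1 - p \geq p - \sigma^{- 2 \epsilon}\), so \(p \leq 1 / 2 + \sigma^{- 2 \epsilon} / 2\). \qed
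\end{proof}

This is the theorem of~\cite{Gag09} for every $k$. Each of the lemma's sources has a unique stationary distribution, under which its entropy is the same, but neither is started in it. Gagie uses that freedom only for his zero-entropy source, and we do not claim the larger bound under the further promise that the high-entropy source is stationary or, as in~\cite{Gag10}, memoryless.

\end{document}
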